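\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Hol}{\mathcal H}
\newcommand{\Z}{\mathrm Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\val}{\mathrm{val}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cav}{\mathrm{Cav\,}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\clk}{\mathrm{clock}}

\begin{document}
\title[The slowest convergence in repeated games]{The slowest convergence in repeated games of incomplete information with few actions or smooth payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

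\begin{abstract}
In a zero-sum repeated game with incomplete information on one side and finitely many states, the $N$-stage value differs from its limit by $O(N^{-1/2})$. F.~Sandomirskiy showed that this error term can be much larger if states and actions are both infinite in number. We find the largest error term at horizon $N$ when the states are arbitrary but the stage games are restricted.

If each player has at most $m\geq2$ actions and payoffs are bounded by~$1$, it is of the order of $\min\{1,m/\sqrt N\}$. So a bound announced by A.~Neyman is sharp for square games. We also find the order for every fixed prior with no atom heavier than $1/2$. If both action sets are $[0,1]^d$ and stage payoffs lie in the unit H\"older ball of order $s$, the order is $N^{-s/(2d)}$ for $s<d$, $\sqrt{\ln N/N}$ for $s=d$, and $N^{-1/2}$ for $s>d$. In particular, it is $\sqrt{\ln N/N}$ for Lipschitz games on the unit square. The extremal games depend on $N$.
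\end{abstract}
\maketitle

\section{Introduction}
In the model of R.~Aumann and M.~Maschler (see \cite{AM,MSZ}) two players repeat a zero-sum game $N$ times. Its payoffs depend on a state that is drawn from a prior $\rho$ and shown only to Player~1. The error term $\err[\Gamma_N(\rho)]$ is the excess of the value of this game over its limit. For finitely many states it is $O(N^{-1/2})$, and S.~Zamir \cite{Zamir} proved that this order is attained.

F.~Sandomirskiy \cite{San} found that for heavy-tailed priors the error term can decrease like $N^{\alpha}$ with $\alpha>-\frac12$, and he computed the largest $\alpha$ for each prior. His game has infinitely many actions and irregular payoffs. He pointed to two restrictions that may exclude this anomalous behavior.

The first is finiteness of the action sets $I$ and $J$. A bound announced by A.~Neyman \cite{Ney}, in the form quoted in \cite[Remark~3.1]{San}, says that the error term is then $O(\sqrt{\#I\,\#J/N})$ for any set of states. The second is regularity of payoffs, whose effect is left as a question in \cite[Section~7]{San}.

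In this paper we determine how much is gained by restricting the number of actions, or by requiring smoothness in the actions. For $m\times m$ games and a prior with no atom heavier than $1/2$, the largest error term at horizon $N$ is, up to absolute constants,
$$\frac1{\sqrt N}\int_K\sqrt{\min\Big\{m^2,\ N,\ \ln\frac1{\rho(\{k\})}\Big\}}\;d\rho(k).$$
Thus Neyman's bound is sharp for square games. Even in a symmetric game with $m$ actions, the informed player can keep a constant advantage for $m^2$ stages.

For games on $[0,1]^d\times[0,1]^d$ with payoffs of smoothness $s$ we find the largest error term, over all priors, for every $d$ and $s$. The classical rate is guaranteed exactly when $s>d$. Lipschitz games on the unit square lie on the boundary. Their rate $\sqrt{\ln N/N}$ is that of the matching theorem of M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady \cite{AKT}.

The upper bounds use standard tools. Our contribution is the construction of games that attain them.

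\section{Repeated games: definitions and known bounds}
A game is described by $\Gamma=(K,I,J,A)$, where $K$ is a Polish space of states, $I$ and $J$ are the action sets, and $A^k(i,j)$ is a bounded Borel payoff function. In $\Gamma_N(\rho)$ a state $k$ is drawn from $\rho\in\Delta(K)$ and revealed to Player~1. At stages $n=1,\dots,N$ the players choose $i_n\in I$ and $j_n\in J$ simultaneously and then observe both actions. Player~1 maximizes and Player~2 minimizes $g_N=\frac1N\E\sum_nA^k(i_n,j_n)$.

Let $u_\Gamma(\rho)$ be the value of the one-stage game with payoff $\int A^k\,d\rho(k)$, and let $\cav[u_\Gamma]$ be its least concave majorant. As in \cite{San}, we put
$$\err[\Gamma_N(\rho)]=\val[\Gamma_N(\rho)]-\cav[u_\Gamma](\rho)\geq0 .$$

Our action sets are either finite, or compact with the family $(A^k)_{k\in K}$ equicontinuous. In the first case the values exist by the minimax theorem. In the second case, rounding the actions to a fine grid changes all payoffs by a uniformly small amount. Hence the values exist, and they and the error term are limits of those of the games on grids.

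We call $\Gamma$ \emph{symmetric} if $I=J$ and $A^k(i,j)=-A^k(j,i)$ for all $k,i,j$. Then $u_\Gamma\equiv0$, so the error term equals the value.

We use two standard facts.
\begin{itemize}
\item[(V1)] If $\rho=\sum_\ell w_\ell\rho^\ell$ is a countable convex combination, then $\val[\Gamma_N(\rho)]\geq\sum_\ell w_\ell\val[\Gamma_N(\rho^\ell)]$. Indeed, Player~1 can draw $\ell$ conditionally on $k$ and then play as in $\Gamma_N(\rho^\ell)$.
\item[(V2)] Suppose that every action of a new game stands for a mixed action of an old one, that all the old pure actions are represented, and that payoffs are extended bilinearly. Then Player~1 can guarantee the old value, since he can sample the pure actions of Player~2 himself.
\end{itemize}

\subsection{Known bounds}
For countable $K$ and $|A|\leq1$ the error term is at most $\Psi_N(\rho)/N$. Here $\Psi_N(\rho)$ is the maximal expected $N$-step variation, in the total variation norm, of a $\Delta(K)$-valued martingale started at $\rho$. A.~Neyman \cite{Ney} deduced the bound $\sqrt{2\ln\#K/N}$ and showed that its order is sharp when $\#K\leq2^N$. His examples have about $\#K$ columns, so with $m$ actions per player they give only $\sqrt{\ln m/N}$.

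Upper bounds that do not depend on the number of states also follow from work on Blackwell approachability, such as \cite{Dann,RST}. The closest lower bound known to us is due to I.~Anagnostides, G.~Farina, M.~Fishelson, H.~Luo, and J.~Schneider \cite{AFFLS}. They show that the linear swap regret on a certain $m$-dimensional convex body is of the order of $m\sqrt N$ once $N$ is at least of the order of $m^4$. Their body has exponentially many vertices, so it does not give a game with $m$ actions. We share their general plan, which is to force the opponent through many actions and to collect independent random fluctuations along the way.

\section{The results}
\subsection{Finite action sets}
Let $\mathcal G_m(K)$ be the class of games with the set of states $K$, at most $m$ actions for each player, and $|A|\leq1$. For $H\geq1$ put
$$\Z(\rho,H)=\int_K\sqrt{\min\Big\{H,\ \ln\frac1{\rho(\{k\})}\Big\}}\;d\rho(k),$$
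where $\ln\frac10=\infty$. This is a truncation of the functional $\Z_0$ of \cite{San}.

\begin{theorem}\label{th_finite}
There are absolute constants $c,C>0$ such that for all $m\geq2$, $N\geq1$, and $\rho\in\Delta(K)$ with no atom heavier than $\frac12$,
$$c\,\frac{\Z(\rho,H)}{\sqrt N}\leq\sup_{\Gamma\in\mathcal G_m(K)}\err[\Gamma_N(\rho)]\leq C\,\frac{\Z(\rho,H)}{\sqrt N},\qquad H=\min\{m^2,N\}.$$
For $m\geq16$ the lower bound is attained by a symmetric game. The supremum over all $K$, all priors, and all $\Gamma\in\mathcal G_m(K)$ is of the order of $\min\{1,m/\sqrt N\}$.
\end{theorem}

For example, let $K=\{2,3,\dots\}$ and let $\rho(\{k\})\leq\frac12$ be of the order of $k^{-1}(\ln k)^{-3/2+\gamma}$, where $0<\gamma<\frac12$. The largest error term is then of the order of $\min\{m^2,N\}^{\gamma}N^{-1/2}$. It follows the anomalous rate of \cite{San} until $N$ reaches $m^2$, and the classical rate afterwards.

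\subsection{Smooth payoffs}
For $s>0$ let $\Hol^s$ be the unit H\"older ball on a unit cube. It consists of the functions whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $1$, and whose derivatives of the last of these orders are H\"older with exponent $s-\lceil s\rceil+1$ and constant $1$. In particular, $\Hol^1$ consists of the $1$-Lipschitz functions bounded by $1$.

Denote by $\mathcal E_N(d,s)$ the supremum of $\err[\Gamma_N(\rho)]$ over all $K$, all priors, and all games with $I=J=[0,1]^d$ and $A^k\in\Hol^s$ for every $k$.

\begin{theorem}\label{th_smooth}
For every integer $d\geq1$, every $s>0$, and all $N\geq2$,
$$\mathcal E_N(d,s)\asymp\begin{cases}N^{-s/(2d)},& s<d,\\ \sqrt{\ln N/N},& s=d,\\ N^{-1/2},& s>d,\end{cases}$$
with constants depending only on $d$ and $s$. The lower bounds are attained by symmetric games with finitely many states.
\end{theorem}

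In both theorems the extremal game depends on $N$. In the smooth case a single game comes arbitrarily close to the worst rate along a subsequence.

\begin{corollary}
Fix $d$, $s$, and a positive sequence $\delta_N\to0$. There is a symmetric game on $[0,1]^d$ with compact $K$, jointly continuous $A$, and all $A^k\in\Hol^s$, and there is a countably-supported prior $\rho$, such that
$$\limsup_{N\to\infty}\frac{\err[\Gamma_N(\rho)]}{\delta_N\,\mathcal E_N(d,s)}=\infty .$$
\end{corollary}
\begin{proof}
Let $K$ be the set of skew-symmetric elements of $\Hol^s$ with the uniform metric, and let $A^k=k$. By Theorem~\ref{th_smooth}, for each $N\geq2$ there is a finitely-supported prior $\rho^N$ with $\val[\Gamma_N(\rho^N)]\geq c\,\mathcal E_N(d,s)$. Choose $N_\ell\to\infty$ with $\delta_{N_\ell}\leq4^{-\ell}$ and apply (V1) to $\rho=\sum_{\ell\geq1}2^{-\ell}\rho^{N_\ell}$.
\end{proof}

The upper bounds are proved in Section~\ref{sect_upper}. Section~\ref{sect_clock} contains all the lower bounds except the one for $s=d$, which is proved in Section~\ref{sect_critical}. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute for finite action sets and depend only on $d$ and $s$ otherwise.

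\section{The error term: upper bounds}\label{sect_upper}
By the rounding argument we may assume that $I$ and $J$ are finite; in the smooth case they are subsets of the cube.

Fix a strategy of Player~1. Let $\rho_{n-1}$ and $x_n$ be the conditional distributions of $k$ and $i_n$ given the actions before stage $n$. Let Player~2 use the usual reply, a mixed action $y_n$ optimal in the game $\int A^k\,d\rho_{n-1}(k)$. For a function $F$ on $I\times J$, extended bilinearly to mixed actions, put
$$S(F)=\sum_{n=1}^N\big(F(i_n,y_n)-F(x_n,y_n)\big).$$
Since $\E A^k(x_n,y_n)\leq\E u_\Gamma(\rho_{n-1})\leq\cav[u_\Gamma](\rho)$, we have
\begin{equation}\label{eq_basic}
N\big(g_N-\cav[u_\Gamma](\rho)\big)\leq\E S(A^k).
\end{equation}

Always $|S(F)|\leq2N\|F\|_\infty$. If $F$ is non-random and $\|F\|_\infty\leq1$, then $S(F)$ is a sum of martingale differences, and $\E|S(F)|^2\leq N$ even for complex $F$. For real $F$ the Azuma--Hoeffding inequality gives $\P(S(F)\geq x)\leq e^{-x^2/(2N)}$ for $x\geq0$. So for real $F_\nu$ bounded by $1$ and weights $p_\nu>0$ with $\sum_\nu p_\nu\leq1$, the union bound yields
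\begin{equation}\label{eq_union}
\E\sup_\nu\Big(S(F_\nu)-\sqrt{2N\ln(1/p_\nu)}\Big)_+\leq\int_0^\infty e^{-x^2/(2N)}dx\leq2\sqrt N .
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th_finite}]
Apply (\ref{eq_union}) twice: to the matrices $A^k$ of the atoms, with weights $\rho(\{k\})$, and to all matrices with entries $\pm1$, with weights $2^{-m^2}$. Every $A^k$ is a convex combination of the latter. Hence
$$\E S(A^k)\leq\int\min\Big\{2N,\ m\sqrt{2N},\ \sqrt{2N\ln\tfrac1{\rho(\{k\})}}\Big\}\,d\rho(k)+4\sqrt N .$$
Thus $\sqrt N\,\err[\Gamma_N(\rho)]\leq2\Z(\rho,H)+4\leq6\sqrt H$ for every prior. If no atom is heavier than $\frac12$, then $\Z(\rho,H)\geq\sqrt{\ln2}$, and the additive constant is absorbed.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th_smooth}]
By (\ref{eq_basic}) it suffices to estimate $\E\sup_{F\in\Hol^s}S(F)$. By the theorem of A.~Kolmogorov and V.~Tikhomirov \cite{KT}, the ball $\Hol^s$ on $[0,1]^{2d}$ has a uniform $2^{-l}$-net with at most $\exp(C2^{2dl/s})$ elements. For $l=0$ we take the net $\{0\}$. Write $F$ as the sum of the differences of its successive approximations up to level $L$ and a remainder. Then (\ref{eq_union}) gives
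$$\E\sup_{F\in\Hol^s}S(F)\leq2N2^{-L}+C\sqrt N\sum_{l=1}^L2^{l(d/s-1)}.$$
Taking $2^L\asymp N^{s/(2d)}$ settles the case $s\neq d$.

For $s=d$ we follow the Fourier argument of S.~Bobkov and M.~Ledoux \cite{BL}. By Whitney's theorem \cite[Chapter~VI]{Stein} and a cutoff, $F\in\Hol^d$ extends to a $2\pi$-periodic function on $\mathbb R^{2d}$ whose weak derivatives up to order $d$ are bounded by $C$. Its coefficients with respect to the characters $\mathrm e_\xi$, $\xi\in\mathbb Z^{2d}$, satisfy $\sum_\xi(1+|\xi|^2)^d|\hat F(\xi)|^2\leq C$. The Gaussian smoothing that multiplies $\hat F(\xi)$ by $e^{-|\xi|^2/N}$ changes this Lipschitz function by at most $C/\sqrt N$. By the Cauchy--Schwarz inequality,
$$\sup_{F\in\Hol^d}S(F)\leq C\sqrt N+C\Big(\sum_{\xi\in\mathbb Z^{2d}}\frac{e^{-2|\xi|^2/N}}{(1+|\xi|^2)^d}\,|S(\mathrm e_\xi)|^2\Big)^{1/2}.$$
Since $\E|S(\mathrm e_\xi)|^2\leq N$, the expectation is at most $C\sqrt{N\ln N}$.
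\end{proof}

\section{The error term: games with a clock}\label{sect_clock}
To attain these bounds, Player~1 has to profit from the unknown entries of the payoff matrix one after another. We build a clock that tells the players which entry is in use. Player~2 is punished for being behind the clock, and he cannot run ahead because he would have to guess passwords. Player~1 faces the same rules, so the game is symmetric.

\subsection{Composite games}
It is convenient to let an action have several components. Let $R_1,\dots,R_r$ be compact metric spaces, called \emph{registers}. A \emph{composite game} has actions $z=(z^1,\dots,z^r)\in\prod_\alpha R_\alpha$ and payoff
\begin{equation}\label{eq_composite}
G(z,z')=g(z,z')-g(z',z),\qquad g(z,z')=\sum_{\alpha,\beta=1}^r g_{\alpha\beta}(z^\alpha,z'^\beta).
\end{equation}
The functions $g_{\alpha\beta}$ are continuous and depend on a random state $k$ with finitely many values. Throughout, primes mark the action of Player~2, and a capital $G$ is obtained from the corresponding $g$ as in (\ref{eq_composite}).

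A \emph{scenario} consists of a filtration $(\F_n)_{n=0}^N$ on a finite probability space carrying $k$, and of $\F_n$-measurable actions $z_n$, $1\leq n\leq N$. We write $\E_n=\E(\,\cdot\mid\F_n)$. The \emph{gain} of the scenario is
$$\sum_{n=1}^N\E\min_{z'}\E_{n-1}G(z_n,z').$$

The next lemma replaces the product of the registers by a union of their copies. It adapts the matching-pennies device used in \cite{DGP} to simulate many players by few.

\begin{lemma}\label{lm_split}
Suppose $|g_{\alpha\beta}|\leq\kappa$, and put $G_{\alpha\beta}(x,x')=g_{\alpha\beta}(x,x')-g_{\beta\alpha}(x',x)$. Consider the symmetric game with actions $(h,\alpha,x)$, where $h,\alpha\in\{1,\dots,r\}$ and $x\in R_\alpha$, and with payoff
$$A^k\big((h,\alpha,x),(h',\beta,x')\big)=G_{\alpha\beta}(x,x')+4\kappa r\big(\one_{\{h=\beta\}}-\one_{\{h'=\alpha\}}\big).$$
Its $N$-stage value is at least the gain of any scenario divided by $r^2N$.
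\end{lemma}
\begin{proof}
Player~1 privately samples the scenario conditionally on $k$. At stage $n$ he computes
$$\gamma_\beta=\min_{x'\in R_\beta}\frac1r\sum_\alpha\E_{n-1}G_{\alpha\beta}(z_n^\alpha,x')\in[-2\kappa,2\kappa].$$
The mean of these $r$ numbers is $\bar\gamma=r^{-2}\min_{z'}\E_{n-1}G(z_n,z')$. Using fresh randomization, he chooses $\alpha$ uniformly, chooses $h$ with probability $\frac1r+\frac{\bar\gamma-\gamma_h}{4\kappa r}\geq0$, and plays $(h,\alpha,z_n^\alpha)$.

Condition on $\F_{n-1}$, on the earlier randomizations of this kind, and on those of Player~2. This fixes the action $(h',\beta,x')$ of Player~2, and the distribution of $(k,z_n)$ is the same as given $\F_{n-1}$ alone. The conditional expected payoff is therefore at least $\gamma_\beta+(\bar\gamma-\gamma_\beta)=\bar\gamma$.
\end{proof}

\subsection{The clock}\label{subsect_clock}
Fix a linearly ordered alphabet of $B$ letters, a depth $D\geq2$, and $0<\lambda\leq\frac1{12}$. Words of the same length are ordered lexicographically. A \emph{position} is a word $\theta=\theta_1\dots\theta_D$. Every nonempty word $w$ of length at most $D$ has a \emph{password} $\pi(w)$. The passwords are independent fair bits and form a part of the state.

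A \emph{reading} is a sequence $q=(q_1,\dots,q_D)$, where $q_l=(\theta_l,e_l)$ consists of a letter and a bit. The \emph{true reading} $q(\theta)$ of a position $\theta$ has $e_l=\pi(\theta_1\dots\theta_l)$. A reading occupies two registers: the first holds the $q_l$ with odd $l$, and the second those with even $l$.

For readings $q$ and $q'$, let $w_l(q,q')$ be the word of length $l$ that takes its letters from $q'$ in the places of the same parity as $l$, and from $q$ in the other places. Put
$$g^{\clk}(q,q')=\sum_{l=1}^D\lambda^l\Big(\one_{\{\theta_l>\theta'_l\}}+4\cdot\one_{\{e'_l\neq\pi(w_l(q,q'))\}}\Big).$$
Each indicator involves only one register of each player, so this has the form (\ref{eq_composite}). The address of a password is shared between the players. This is why the number of positions can be about the square of the size of a register.

Let $\mathcal P_\theta$ be the $\sigma$-field generated by the passwords of all prefixes of all positions not exceeding $\theta$. It increases with $\theta$, and $q(\theta)$ is $\mathcal P_\theta$-measurable. Put $\delta(q,q')=\lambda^l$, where $l$ is the first index with $q_l\neq q_l'$, and put $\delta(q,q)=0$.

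\begin{lemma}\label{lm_clock}
For every position $\theta$ and every reading $q'$,
$$\E\big(G^{\clk}(q(\theta),q')\mid\mathcal P_\theta\big)\geq\tfrac12\,\delta(q(\theta),q').$$
\end{lemma}
\begin{proof}
Let $q=q(\theta)$. If $q'=q$, both sides vanish. Otherwise let $l$ be the first index where the readings differ. The coefficient of $\lambda^\nu$ in $G^{\clk}(q,q')$ is
$$\sign(\theta_\nu-\theta'_\nu)+4\cdot\one_{\{e'_\nu\neq\pi(w_\nu(q,q'))\}}-4\cdot\one_{\{e_\nu\neq\pi(w_\nu(q',q))\}} .$$
It is zero for $\nu<l$ and at least $-5$ for $\nu>l$.

For $\nu=l$ we have $w_l(q',q)=\theta_1\dots\theta_l$, so the last indicator vanishes. Also $w_l(q,q')=\theta_1\dots\theta_{l-1}\theta_l'$. If $\theta_l'<\theta_l$, the coefficient is at least $1$. If $\theta'_l=\theta_l$, then $e_l'\neq e_l$, and the coefficient is $4$. If $\theta_l'>\theta_l$, the password of $w_l(q,q')$ is independent of $\mathcal P_\theta$, and the conditional mean of the coefficient is $-1+2=1$.

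It remains to note that $5\sum_{\nu>l}\lambda^\nu\leq\frac5{11}\lambda^l$.
\end{proof}

Both of our scenarios use the following \emph{schedule}. Take $M\geq1$ with $N'=MB^D\leq N$. The position $\theta(n)$ runs through all positions in increasing order, stays $M$ stages at each, and remains at the last one for $n>N'$.

Let $\varepsilon_1,\dots,\varepsilon_N$ be independent fair signs, independent of the passwords. A further variable $t_n$ is drawn by fresh randomization, from a distribution that depends only on $\varepsilon_1,\dots,\varepsilon_{n-1}$. Let $\F_{n-1}$ be generated by $\mathcal P_{\theta(n)}$ and $(\varepsilon_\nu,t_\nu)_{\nu<n}$. Then $\E_{n-1}$ acts on functions of the passwords as conditioning on $\mathcal P_{\theta(n)}$, and on functions of the signs as conditioning on $\varepsilon_1,\dots,\varepsilon_{n-1}$.

We will also use Khinchin's inequality $\E|\sum_n c_n\varepsilon_n|\geq(\frac13\sum_n c_n^2)^{1/2}$.

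\subsection{Finite action sets}
\begin{proposition}\label{prop_uniform}
For all integers $m\geq16$ and $\ell,N\geq1$ there is a symmetric game with at most $m$ actions, $2^\ell$ states, and $|A|\leq1$ whose $N$-stage value under the uniform prior is at least $c\sqrt{\min\{\ell,m^2,N\}/N}$.
\end{proposition}
\begin{proof}
Take the clock with $D=2$, $\lambda=\frac1{12}$, and
$$B=\max\big\{1,\ \big\lfloor\min\{\sqrt{\ell/3},\ m/16,\ \sqrt N\}\big\rfloor\big\}.$$
Add a sign $\varepsilon$ to the first register and a sign $t$ to the second. The state consists of the passwords and of independent fair signs $f(\theta_1,\theta_2)$, one for each position. Put
$$g(z,z')=\varepsilon\big(f(\theta_1,\theta_2')-t'\big)+1440\,g^{\clk}(q,q').$$
The first term is a version of Zamir's game \cite{Zamir}: one player bets on $f$, and the other names a price.

Let $M$ be the largest odd integer not exceeding $N/B^2$, so $M\geq N/(3B^2)$. In the schedule, let $f(\theta)$ be the majority of the $M$ signs $\varepsilon_n$ with $n\leq N'$ and $\theta(n)=\theta$. This gives the state its correct distribution. Let $t_n$ be a sign with conditional mean $\E_{n-1}f(\theta(n))$. The action $z_n$ consists of $q(\theta(n))$, $\varepsilon_n$, and $t_n$.

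If $q'=q(\theta(n))$, then
$$\E_{n-1}G(z_n,z')=\E_{n-1}\big[\varepsilon_n(f(\theta(n))-t')-\varepsilon'(f(\theta(n))-t_n)\big]=\E_{n-1}\big[\varepsilon_nf(\theta(n))\big].$$
For any other $q'$, Lemma~\ref{lm_clock} gives $\E_{n-1}G(z_n,z')\geq-4+720\lambda^2=1$, which is no smaller. So the gain is at least
$$\sum_n\E\big[\varepsilon_nf(\theta(n))\big]=B^2\,\E|\varepsilon_1+\dots+\varepsilon_M|\geq B^2\sqrt{M/3}\geq B\sqrt N/3 .$$

Lemma~\ref{lm_split} gives a symmetric game with $2(4B+4B)=16B\leq m$ actions. After division by an absolute constant, it has $|A|\leq1$ and value at least $cB/\sqrt N$.

If $B\geq2$, the state consists of $B+2B^2\leq\ell$ fair bits. If $B=1$, the proof does not use the randomness of the passwords, so we fix them and one bit remains. In both cases we add irrelevant bits to reach $\ell$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th_finite}]
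Suppose $m\geq16$. Let $p_1\geq p_2\geq\dots$ be the masses of the atoms of $\rho$, padded with zeros, and let $\rho^c$ be its continuous part. For $\ell\geq1$ let $K_\ell$ be the set of atoms with numbers from $2^\ell-1$ to $2^{\ell+1}-2$. Put $w_\ell=2^\ell p_{2^{\ell+1}-2}$. Then $w_\ell\geq\frac12\rho(K_{\ell+1})$ and $w_1=2p_2$.

If $w_\ell>0$, then $\#K_\ell=2^\ell$, and $\rho$ dominates $w_\ell$ times the uniform distribution on $K_\ell$. On such a $K_\ell$ we use the matrices of Proposition~\ref{prop_uniform}. We split the complement of the atoms into $2^H$ Borel sets of equal $\rho^c$-measure and use the proposition with $\ell=H$ there. The remaining states get the zero matrix.

The resulting game is symmetric, so its value is non-negative for every prior. By (V1),
$$\sqrt N\,\val[\Gamma_N(\rho)]\geq c\Big(\sum_\ell w_\ell\sqrt{\min\{\ell,H\}}+\rho^c(K)\sqrt H\Big)\geq cW,$$
where $W=\sum_\nu p_\nu\sqrt{\min\{\ln\nu,H\}}+\rho^c(K)\sqrt H$.

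Now $\ln\frac1{p_\nu}\leq2\ln\nu+\ln_+\frac1{\nu^2p_\nu}$ and $\sqrt{\ln_+x}\leq x$. Hence $\Z(\rho,H)\leq\sqrt2\,W+\sum_\nu\nu^{-2}$. Since $p_1\leq\frac12$, we also have $W\geq\frac12\sqrt{\ln2}$. Therefore $\Z(\rho,H)\leq CW$, as required.

For $2\leq m<16$ we only need the bound $c/\sqrt N$. Split $K$ into two Borel sets of measure at least $\frac14$, and let $f(k)=\pm1$ on them. Take the $2\times2$ game $\frac12\varepsilon(f(k)-t')$ with rows $\varepsilon=\pm1$ and columns $t'=\pm1$. Here $u_\Gamma\equiv0$. For a prior under which $f$ is a fair sign, the majority strategy above guarantees $c/\sqrt N$. The prior $\rho$ dominates one half of such a prior, so (V1) applies.

The last assertion of the theorem follows by taking $\rho$ without atoms.
\end{proof}

\subsection{Smooth payoffs with $s\neq d$}\label{subsect_noncritical}
\begin{proof}[Proof of the lower bounds in Theorem~\ref{th_smooth} for $s\neq d$]
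Let $m=p^d\geq16$ with an integer $p$. Take the game $A$ of Proposition~\ref{prop_uniform} with $\ell=m^2$, and duplicate actions so that there are exactly $m$.

Divide $[0,1]^d$ into $m$ equal cubes. Choose a smooth partition of unity $(\chi_i)$ with bounded overlap such that $\chi_i=1$ at the center of the $i$th cube and the derivatives of order $l$ are $O(p^l)$. The functions
$$c\,p^{-s}\sum_{i,j}\chi_i(x)\chi_j(y)A^k(i,j)$$
are skew-symmetric and belong to $\Hol^s$. By (V2), $\mathcal E_N(d,s)\geq c\,p^{-s}\min\{1,p^d/\sqrt N\}$. Taking $p^d\asymp\sqrt N$ gives $cN^{-s/(2d)}$, and taking $p=16$ gives $cN^{-1/2}$. Both bounds hold for every $s$.
\end{proof}

\section{The error term: critical smoothness}\label{sect_critical}
Let $s=d$. Now Player~1 must profit from about $\ln N$ scales at once. He will bet on a smooth function $f(a,b)$ that fluctuates at all these scales. The difficulty is that Player~2 can bet on $f$ too, at another point $a'$. We deter him by a penalty of the order of $|a'-a|^d$, which must itself be a smooth function of the actions.

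\subsection{Smooth functions}
Call a function on a unit cube \emph{regular} if it belongs to $C\Hol^d$. We need two facts from \cite[Chapter~VI, Theorems 2 and 4]{Stein}. In both, $Y$ is a nonempty finite subset of a unit cube of dimension at most $2d$, and the constants do not depend on $Y$.
\begin{itemize}
\item[(W1)] There is a regular function $\Pi_Y$ with $c\,\dist(x,Y)^d\leq\Pi_Y(x)\leq C\dist(x,Y)^d$. It is the $d$th power of the regularized distance, which is comparable to $\dist(\cdot,Y)$ and has derivatives of order $l$ bounded by $C_l\,\dist(\cdot,Y)^{1-l}$.
\item[(W2)] Call a function $h$ on $Y$ \emph{flat} if $|h|\leq C$ and $|h(x)-h(y)|\leq C|x-y|^d$. A flat function has a regular extension for which this inequality holds, with a larger constant, for all $y\in Y$ and all $x$ in the cube. This is Whitney's theorem with the derivatives of orders $1,\dots,d-1$ prescribed to be zero on $Y$.
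\end{itemize}

The function on which Player~1 bets is obtained by the stopping construction of \cite{AKT}. We give the proof in the form we need.

\begin{lemma}\label{lm_AKT}
Let $p=12^L$ with $L\geq1$. Suppose that the sequence $x_1,\dots,x_{N'}$ contains each point of $p^{-1}\mathbb Z^{2d}\cap[0,1)^{2d}$ exactly $M$ times, where $N'=Mp^{2d}$. Then there are at most $p^{2d}$ non-random smooth $C$-Lipschitz functions $\phi_T$ on $\mathbb R^{2d}$, and coefficients $c_T\in[-1,1]$ depending on $\varepsilon_1,\dots,\varepsilon_{N'}$, with the following properties. The function $\varphi=\sum_Tc_T\phi_T$ and its derivatives up to order $d$ are bounded by $C$, and
$$\E\sum_{n=1}^{N'}\varepsilon_n\varphi(x_n)\geq c\sqrt{N'L}.$$
\end{lemma}
\begin{proof}
Fix a smooth $\phi$ with compact support in $(0,1)^{2d}$ that equals $1$ on $[\frac14,\frac34]^{2d}$. For $0\leq l<L$ let $\mathcal T_l$ be the partition of the unit cube into cubes of side $12^{-l}$. For $T\in\mathcal T_l$ with lowest corner $x_T$, put
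$$\phi_T(x)=12^{-ld}\phi\big(12^l(x-x_T)\big),\qquad\xi_T=\sum_n\varepsilon_n\phi_T(x_n).$$
All $\xi_T$ with $T\in\mathcal T_l$ have the same standard deviation $\varsigma_l$. At least $4^{-d}12^{-2ld}N'$ of the points $x_n$ satisfy $\phi_T(x_n)=12^{-ld}$. Hence $\varsigma_l\,\#\mathcal T_l\geq2^{-d}\sqrt{N'}$.

Let $\eta=\eta_0/\sqrt L$ with a small constant $\eta_0$, and let $\varphi_0=0$. Write $\nabla^d$ for the vector of partial derivatives of order $d$. Call $T\in\mathcal T_l$ \emph{active} if $|\nabla^d\varphi_l|\leq1$ on $T$, and put
$$\varphi_{l+1}=\varphi_l+\eta\sum_{T\in\mathcal T_l\ \mathrm{active}}\sign(\xi_T)\,\phi_T,\qquad\varphi=\varphi_L .$$
By induction, $|\nabla^d\varphi_l|\leq1+C\eta$ everywhere. The lower derivatives are bounded too, because the support lies in the unit cube.

We have $|\nabla^{d+1}\varphi_l|\leq C\eta12^l$, so the oscillation of $\nabla^d\varphi_l$ on $T\in\mathcal T_l$ is at most $C\eta$. Since $\int_T\nabla^d\phi_T=0$, it follows that
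$$\int|\nabla^d\varphi_{l+1}|^2\leq\int|\nabla^d\varphi_l|^2+C\eta^2 .$$
Thus all these integrals are at most $C\eta_0^2$. If $\eta_0$ is small, then $|\nabla^d\varphi_l|\geq\frac12$ on every inactive cube, and so at most $\frac1{16}$ of the cubes of $\mathcal T_l$ are inactive.

By the Cauchy--Schwarz inequality, the inactive cubes contribute at most $\frac14\varsigma_l\,\#\mathcal T_l$ to $\E\sum_{T\in\mathcal T_l}|\xi_T|$. By Khinchin's inequality, the whole sum is at least $\frac1{\sqrt3}\varsigma_l\,\#\mathcal T_l$. Therefore
$$\E\sum_n\varepsilon_n\varphi(x_n)=\eta\sum_{l<L}\E\sum_{T\in\mathcal T_l\ \mathrm{active}}|\xi_T|\geq c\,\eta L\sqrt{N'}.\qedhere$$
\end{proof}

\subsection{Pointing at a location with the clock}\label{subsect_pointer}
Let $p=12^L$, and take the clock with alphabet $\{0,\dots,11\}^d$, depth $D=2L$, and $\lambda=12^{-d}$. It has $p^{2d}$ positions. We identify them with the points of the grid $\mathcal A=p^{-2}\mathbb Z^d\cap[0,1)^d$ by means of the reflected Gray code, as follows.

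Give each half-open $12$-adic subinterval of $[0,1)$ of length $12^{-l}$ a code of $l$ digits that extends the code of its parent. The twelve children of an interval are numbered from left to right or from right to left, and the direction alternates from each interval to the next one of the same length. Then \emph{the codes of adjacent intervals differ in exactly one digit}. This is clear for children of the same parent. Otherwise the last digits coincide and the parents are adjacent, so induction applies.

For $a=(a^1,\dots,a^d)\in\mathcal A$, the $l$th letter of the position $\theta(a)$ consists of the $l$th digits of the codes of $a^1,\dots,a^d$.

Next we place the two registers of the clock in the cube. Fix an injection $\iota$ of the $2\cdot12^d$ possible values of $q_l$ into $\{0,\dots,23\}^d$. Encode a reading $q$ by $v=(v^1,v^2)$, where
$$v^\alpha=\frac12\sum_{l\equiv\alpha\ (\mathrm{mod}\ 2)}12^{-l}\iota(q_l)\in[0,1]^d .$$
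Let $X^\alpha$ be the set of all values of $v^\alpha$. If two values of a register first differ at index $l$, then their encodings $v^\alpha$ and $\bar v^\alpha$ satisfy
\begin{equation}\label{eq_separation}
\tfrac13\,12^{-l}\leq|v^\alpha-\bar v^\alpha|\leq C\,12^{-l},
\end{equation}
because $\frac12(1-\frac{23}{143})>\frac13$.

Let $v(a)$ encode the true reading of $\theta(a)$. For $\alpha=1,2$ and $\nu=1,\dots,d$ put
$$Y_{\alpha\nu}=\{(v^\alpha(a),a^\nu):\ a\in\mathcal A\}\subset[0,1]^{d+1}.$$
Each register holds only half of the digits of $a$. The next lemma shows that the two distances to these sets nevertheless locate $a$.

\begin{lemma}\label{lm_pointer}
For all passwords and all $a\in\mathcal A$, $\nu\leq d$, and $x\in[0,1]$,
$$|x-a^\nu|\leq37\max_{\alpha=1,2}\dist\big((v^\alpha(a),x),Y_{\alpha\nu}\big).$$
\end{lemma}
\begin{proof}
Denote the maximum by $\varrho$. We may assume that $\varrho<\frac13$. For $\alpha=1,2$ choose $\tilde a_\alpha\in\mathcal A$ with $|v^\alpha(\tilde a_\alpha)-v^\alpha(a)|\leq\varrho$ and $|\tilde a_\alpha^\nu-x|\leq\varrho$. Let $l\in\{0,\dots,D\}$ be the largest index with $\frac13 12^{-l}>\varrho$.

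Consider the codes of length $l$ of $a^\nu$, $\tilde a_1^\nu$, and $\tilde a_2^\nu$. By (\ref{eq_separation}), the code of $\tilde a_1^\nu$ agrees with that of $a^\nu$ in the odd places, and the code of $\tilde a_2^\nu$ agrees with it in the even places. Since $|\tilde a_1^\nu-\tilde a_2^\nu|<12^{-l}$, these two codes differ in at most one digit. Hence one of them, say that of $\tilde a_\alpha^\nu$, is the code of $a^\nu$.

If $l=D$, then $\tilde a_\alpha^\nu=a^\nu$. If $l<D$, then $|\tilde a_\alpha^\nu-a^\nu|\leq12^{-l}\leq36\varrho$ by the maximality of $l$. In both cases $|x-a^\nu|\leq37\varrho$.
\end{proof}

\subsection{The game and its properties}
\begin{proof}[Proof of the lower bound in Theorem~\ref{th_smooth} for $s=d$]
By Subsection~\ref{subsect_noncritical} we may assume that $N$ is large. Let $L$ be the largest integer such that $p=12^L$ satisfies $p^{12d}\leq N$. Then $L\geq c\ln N$. We use the clock of Subsection~\ref{subsect_pointer} and the schedule with $M=\lfloor N/p^{2d}\rfloor$, so $N'\geq N/2$.

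\emph{The scenario.} Let $a_n\in\mathcal A$ be the point with $\theta(a_n)=\theta(n)$. For $a\in\mathcal A$ let $b(a)$ be the coordinatewise fractional part of $pa$. Put $b_n=b(a_n)$ and $v_n=v(a_n)$.

The map $a\mapsto(a-b(a)/p,\ b(a))$ is a bijection of $\mathcal A$ onto $p^{-1}\mathbb Z^{2d}\cap[0,1)^{2d}$. Apply Lemma~\ref{lm_AKT} to the images of $a_1,\dots,a_{N'}$, and put $f(a,b)=\varphi(a-b/p,\,b)$. This function is regular, and
\begin{equation}\label{eq_correlation}
\E\sum_{n=1}^N\varepsilon_nf(a_n,b_n)\geq c\sqrt{N\ln N}.
\end{equation}
The state consists of $f$ and the passwords, so it has finitely many values.

Let $\mathcal V$ be the finite set of polynomials on $\mathbb R^d$ of degree less than $d$ with all coefficients $\pm C_0$. If $C_0$ is large enough, the convex hull of $\mathcal V$ contains the Taylor polynomial of degree $d-1$ at $a_n$ of the function $\E_{n-1}f(\cdot,b_n)$. Draw $t_n\in\mathcal V$ so that its conditional mean is this Taylor polynomial.

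There are four registers, with contents $v^1$, $v^2$, $(a,\varepsilon)$, and $(b,t)$. Here $v^1,v^2,a,b$ range over the whole cube $[0,1]^d$, $\varepsilon=\pm1$, and $t\in\mathcal V$. The action $z_n$ consists of $v_n$, $(a_n,\varepsilon_n)$, and $(b_n,t_n)$.

The payoff has four parts. Each is a sum of a bounded number of regular functions of one register of each player.

\emph{Part 1: the bet.} Put $g^1(z,z')=\varepsilon\big(f(a,b')-t'(a)\big)$, so that
$$G^1(z_n,z')=\varepsilon_n\big(f(a_n,b')-t'(a_n)\big)-\varepsilon'\big(f(a',b_n)-t_n(a')\big).$$
Let $\mu_n(b')=\E_{n-1}[\varepsilon_nf(a_n,b')]$. Taylor's formula gives
\begin{equation}\label{eq_part1}
\E_{n-1}G^1(z_n,z')\geq\mu_n(b')-C|a'-a_n|^d .
\end{equation}

\emph{Part 2: a weak penalty for a wrong $b'$.} Distinct points of $\mathcal A$ are at least $p^{-2}$ apart, so the coordinates of $p^{-2d}b(a)$ are flat on $\mathcal A$. Let $h(a)$ be the extension of this vector function given by (W2). Put $g^2(z,z')=p^{-2d}|b'|^2-2\langle h(a),b'\rangle$. Then
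\begin{equation}\label{eq_part2}
\begin{aligned}
G^2(z_n,z')&=p^{-2d}|b'-b_n|^2+2\langle h(a')-h(a_n),b_n\rangle\\
&\geq p^{-2d}|b'-b_n|^2-C|a'-a_n|^d .
\end{aligned}
\end{equation}

\emph{Part 3: a penalty for a wrong $a'$.} Put $g^3(z,z')=\sum_{\alpha,\nu}\Pi_{Y_{\alpha\nu}}(v^\alpha,a'^\nu)$. By Lemma~\ref{lm_pointer} and (W1), $g^3(z_n,z')\geq c|a'-a_n|^d$. Since $(v_n^\alpha,a_n^\nu)\in Y_{\alpha\nu}$, we also have $g^3(z',z_n)\leq C|v'-v_n|^d$. Thus
\begin{equation}\label{eq_part3}
G^3(z_n,z')\geq c|a'-a_n|^d-C|v'-v_n|^d .
\end{equation}

\emph{Part 4: a penalty for a wrong $v'$.} Regard the four components $g^{\clk}_{\alpha\beta}$ as functions on $X^\alpha\times X^\beta$. If two arguments first differ at index $l$, the values differ by at most $C\lambda^l=C12^{-ld}$. So these functions are flat, by (\ref{eq_separation}). Extend them by (W2) and put
$$g^4(z,z')=g^{\clk}(v,v')+C_1\big(\Pi_{X^1}(v'^1)+\Pi_{X^2}(v'^2)\big).$$
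Let $\bar v$ be a point of $X^1\times X^2$ nearest to $v'$. Replacing $v'$ by $\bar v$ changes $G^{\clk}(v_n,v')$ by at most $C|v'-\bar v|^d$. Also $\Pi_{X^\alpha}(v_n^\alpha)=0$. For large $C_1$ we therefore have
$$G^4(z_n,z')\geq G^{\clk}(v_n,\bar v)+|v'-\bar v|^d .$$
By Lemma~\ref{lm_clock} and (\ref{eq_separation}),
\begin{equation}\label{eq_part4}
\E_{n-1}G^4(z_n,z')\geq c|\bar v-v_n|^d+|v'-\bar v|^d\geq c|v'-v_n|^d .
\end{equation}

\emph{The gain.} Let $g=g^1+g^2+C_2g^3+C_3g^4$. Choose $C_2$ so that (\ref{eq_part3}) cancels the negative terms in (\ref{eq_part1}) and (\ref{eq_part2}). Then choose $C_3$ so that (\ref{eq_part4}) cancels the negative term coming from (\ref{eq_part3}). If $\Lambda_n$ is the Lipschitz constant of $\mu_n$, then for every $z'$
$$\E_{n-1}G(z_n,z')\geq\mu_n(b')+p^{-2d}|b'-b_n|^2\geq\mu_n(b_n)-\tfrac14p^{2d}\Lambda_n^2 .$$

With the coefficients $c_T$ of Lemma~\ref{lm_AKT}, we have $\Lambda_n\leq C\sum_T|\E_{n-1}[\varepsilon_nc_T]|$. The variables $\varepsilon_n\E_{n-1}[\varepsilon_nc_T]$ are the increments of the martingale $\E_nc_T$. Hence $\sum_n\E(\E_{n-1}[\varepsilon_nc_T])^2\leq1$ for each $T$. There are at most $p^{2d}$ indices $T$, so $\sum_n\E\Lambda_n^2\leq Cp^{4d}$.

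By (\ref{eq_correlation}), the gain is at least $c\sqrt{N\ln N}-Cp^{6d}$. Since $p^{6d}\leq\sqrt N$, it is at least $c\sqrt{N\ln N}$ for large $N$.

\emph{Passing to a single cube.} Lemma~\ref{lm_split} gives a symmetric game with value at least $c\sqrt{\ln N/N}$. Its action set is a disjoint union of copies of $[0,1]^d$, and the number of copies depends only on $d$. Its payoff $A^k_{ij}$ on each pair of copies $i,j$ is regular.

Choose disjoint closed subcubes $U_i\subset[0,1]^d$, one for each copy, and a smooth partition of unity $(\chi_i)$ with $\chi_i=1$ on $U_i$. Choose also a smooth map $\psi:[0,1]^d\to[0,1]^d$ that maps every $U_i$ onto the whole cube. For example, apply $x\mapsto\sin^2(Cx)$ with a large $C$ to each coordinate. All these choices depend only on $d$. The functions
$$c\sum_{i,j}\chi_i(x)\chi_j(y)A^k_{ij}(\psi(x),\psi(y))$$
are skew-symmetric and belong to $\Hol^d$. By (V2), the corresponding game has error term at least $c\sqrt{\ln N/N}$.
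\end{proof}

\section{Concluding remarks}
Let $K$ be countable, and let $\rho$ have no atom heavier than $\frac12$. Proposition~4.1 of \cite{San} gives $\Psi_N(\rho)\leq C\sqrt N\,\Z(\rho,N)$. Theorem~\ref{th_finite} therefore shows that
$$\Psi_N(\rho)\asymp\sqrt N\,\Z(\rho,N),$$
and that about $\sqrt N$ actions are enough to reach the Aumann--Maschler bound up to a constant.

This also gives a negative answer to the question in \cite[Section~7]{San} of whether the upper limit of $\ln\Psi_N(\rho)/\ln N$ can be replaced by the lower limit. Let $r_1=2$, $n_\ell=2^{r_\ell}$, and $r_{\ell+1}=2^{n_\ell}$. For each $\ell$, spread a mass proportional to $1/r_\ell$ uniformly over $2^{n_\ell}$ new atoms. Then $\Z(\rho,N)\geq c\sqrt N/\ln N$ for $N=n_\ell$, while $\Z(\rho,N)\leq C\sqrt{\ln N}$ for $N=r_{\ell+1}^2$. So the upper limit is $1$ and the lower limit is $\frac12$.

Proposition~\ref{prop_uniform} can be read as a statement about approachability. For the vector payoff $(A^k)_{k\in K}$ of a symmetric game, the non-positive orthant is approachable, since copying a mixed action gives the zero vector. Still, with $m$ actions per player, the expected distance to the orthant in the supremum norm cannot always be made smaller than $c\min\{1,m/\sqrt N\}$.

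We have treated only action sets of equal size or equal dimension, because the construction relies on symmetry. The regularity in Theorem~\ref{th_smooth} is regularity in the actions, and the theorem concerns the worst prior. It would be interesting to have a version of it for each prior on a given metric space of states, in the manner of Theorem~\ref{th_finite}.

\end{document}
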